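# Selecting a Response from Noisy Acyclic Preferences: A Sharp Cube-Root Law for Multiple Evaluators

Claude

*Autonomous unpublished manuscript*

## Abstract

Panels of language-model evaluators are often used to choose one response among $n$ by comparing every pair. Existing guarantees for this choice need a gap between good and bad responses, a strong form of transitivity, or many votes per pair. We determine what can be guaranteed without these conditions. We assume that votes are independent and that each of $N$ evaluators is, on every pair, no worse than a fair coin with respect to a hidden ranking. The loss of a response is the total expected margin by which other responses beat it. For large $n$ and $N\le n^2/\log^3 n$, we prove that the minimax loss is
$$\Theta\!\left(\frac{n^{2/3}}{N^{1/3}\log n}\right).$$
The upper bound is attained by an exponential-time method, PGPS (Preference Graph Pooling and Screening). A polynomial-time variant is within a factor $O(\log^{5/3}n)$ of this rate and also has a guarantee for correlated evaluators. In contrast, deleting a minimum feedback arc set and returning the top vertex can incur loss $\Omega(n/\sqrt N)$. We derive a test-time scaling law, and we show that in a uniform-noise model over arbitrary DAGs, two weak evaluators of known accuracy are polynomially better than one error-free evaluator.

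## 1 Introduction

Pairwise judgments by large language models (LLMs) now decide which response is shown to a user and which response enters a training set. These judgments are noisy and often cyclic. Hu et al. (2024) address this with PGED, which sums the preference graphs of several evaluators, deletes a light feedback arc set, and ranks the vertices of the remaining directed acyclic graph (DAG). With three small evaluators, PGED selects better responses than a much larger single evaluator.

However, the theory does not cover this use. The recovery theorem for PGED assumes one error rate for all true arcs, and it can require on the order of $n^4\log n$ evaluators. It also aims at the whole DAG, whereas two of the three applications of PGED use only the top vertex. This leaves a basic question open. *If the true preferences are acyclic and the panel is small, how good a response can be selected?*

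When accuracy varies from pair to pair, it is unclear whether generating more responses helps at all. With one evaluator, a response that is level with all its opponents has the same record as one that truly beats a random half and truly loses to the rest. Counting wins does not settle the matter, because a dominated response may have the most wins.

We answer the question up to constant factors. The idea is to test a *pool* of responses together. Acyclicity ensures that some pool is beaten by nobody outside it, and it forces each outsider's wins against any pool to follow a threshold pattern. Votes can therefore be averaged across the pool. Our contributions are as follows.

- **The minimax rate.** For independent votes consistent in expectation with a ranking, large $n$, and $N\le n^2/\log^3n$, the optimal loss is $\Theta(n^{2/3}N^{-1/3}/\log n)$ (Theorem 1). For independently sampled responses and $N\le n^2/\log^6 n$, the optimal regret is $\Theta((nN)^{-1/3}/\log n)$ (Theorem 3).
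- **An efficient selector.** A convex program attains the first rate within a factor $O(\log^{5/3}n)$. Its guarantee extends to correlated evaluators and to mildly cyclic mean preferences (Theorem 2).
- **Consequences for ensembles.** In the model of Hu et al., with independent pairs, no abstentions and an arbitrary DAG, two weak evaluators of known accuracy beat one error-free evaluator by a polynomial factor (Theorem 4). Under our general assumption, PGED can have loss $\Omega(n)$ for every fixed panel size, with either exact or greedy denoising (Proposition 5).

## 2 Related Work

**Preference evaluation.** Hu et al. (2024) and Huang, Sun, and Yang (2026) bound the number of noisy graphs needed to recover a whole preference structure. Chen et al. (2024) prove test-time scaling laws for knockout and league tournaments. They assume that correct solutions are separated from incorrect ones, either pair by pair or in average win rate. We assume no separation. Kohli (2026) documents strong correlations among LLM judges, which motivates the generality of Theorem 2.

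**Ranking and selection.** Noisy sorting assumes a uniform margin on all pairs (Braverman and Mossel 2008; Mao, Weed, and Rigollet 2018). Counting wins is optimal when the target is defined by average win rate (Shah and Wainwright 2018). Our assumption is weak stochastic transitivity, under which the matrix of winning probabilities cannot be estimated consistently from one vote per pair (Shah et al. 2017). Falahatgar et al. (2018) find a near-maximal item under this assumption, and Saad, Thuot, and Verzelen (2026) study identification of a Condorcet winner. Both may repeat a comparison as often as needed. We know of no earlier selector with loss $o(n)$ under weak stochastic transitivity and a bounded number of votes per pair.

**Techniques.** Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski, Nemirovski, and Spokoiny (1999); see also Cai and Low (2011). Juditsky and Nemirovski (2002) applied them to testing positivity, which is the closest precedent for our analysis of one fixed pool. Wu and Yang (2019) exploit the growth of Chebyshev polynomials outside their interval, as we do. Our convex program uses a dyadic factorization of order matrices, an idea used for online prediction by Hazan, Kale, and Shalev-Shwartz (2012). The new steps are the reduction of selection to pool testing, the treatment of the unknown order inside a pool without logarithmic loss, and the matching hard instance.

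## 3 Preference Graph Pooling and Screening

We first define the model. We then describe pooling, screening, and a convex replacement for screening.

### 3.1 Preliminaries

**Votes.** Let $V$ be a set of $n$ responses. Evaluator $i\in\{1,\dots,N\}$ casts a vote $Y^i_{uv}=-Y^i_{vu}\in[-1,1]$ on each pair. A positive vote favors $u$, and zero is a tie. Write
$$M^i_{uv}=\mathbb E\,Y^i_{uv},\qquad Y=\frac1N\sum_iY^i,\qquad M=\frac1N\sum_iM^i .$$

**Assumption 1.** The votes are independent over evaluators and unordered pairs. There is a linear order $\succ$ on $V$ such that $u\succ v$ implies $M^i_{uv}\ge0$ for all $i$.

The order and the means are unknown. The means may depend arbitrarily on the pair and the evaluator.

**Loss.** With $x_+=\max(x,0)$, the loss of a response is
$$L(v)=\sum_{u\in V}(M_{uv})_+ .$$
This is the Tideman score of $v$ (Tideman 1987). It is also the feedback arc objective of PGED specialized to selection. Indeed, in the DAG weighted by the positive entries of $M$, it is the least weight violated by a ranking that starts with $v$. The best response has loss $0$, and every response has loss below $n$. Some weighting by margins is necessary, since the votes say nothing about $\succ$ when they are all fair coins.

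A *selector* is a possibly randomized map from the votes to a response $\hat v$. The minimax loss is $R(n,N)=\inf\sup\mathbb E\,L(\hat v)$, with the infimum over selectors and the supremum over vote distributions satisfying Assumption 1.

**Notation.** Throughout, $n$ exceeds a sufficiently large absolute constant, and $c,C$ denote positive absolute constants. Set
$$\ell=\ln n,\qquad \rho=\frac{n^{2/3}}{N^{1/3}\ell},\qquad k=\lceil\rho\rceil .$$
If $N\le n^2/\ell^3$, then $\rho\ge1$ and
$$\rho\le k\le 2\rho\le n^{2/3},\qquad kN\ge \frac{n^{2/3}}{\ell},\qquad \frac{\rho}{\sqrt2}\le\frac{n}{\sqrt{kN}\,\ell^{3/2}}\le\rho. \tag{1}$$

### 3.2 Pooling

A *pool* is a set $S\subseteq V$ of size $k$. For disjoint nonempty $U,I\subseteq V$, define the pooled vote and its tolerance by
$$Z(U,I)=\sum_{u\in U}\sum_{v\in I}\sum_{i}Y^i_{uv},\qquad \tau(U,I)=2\sqrt{|I|N\ell}\,\big(|U|+|I|\big).$$

Pooled votes expose opponents who beat $I$ by a large amount. A second statistic exposes many opponents who each beat $I$ by less than the noise level. Let $d=\lfloor \ell/1000\rfloor$, let $T_d$ be the Chebyshev polynomial of degree $d$, and write
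$$T_d(2x-1)^2=\sum_{s=0}^{2d}c_sx^s .$$
For $u\notin I$, put
$$F(u,I)=\sum_{s=0}^{2d}c_s\prod_{v\in I}\prod_{i=1}^N\left(1+\frac{s\,Y^i_{uv}}{\sqrt{|I|N\ell}}\right).$$
Let $f(u,I)$ be $F(u,I)$ clipped to $[-n^{1/7},n^{1/7}]$.

### 3.3 Screening

> **Algorithm 1: PGPS**
>
> **Input:** all votes. **Output:** a response $\hat v$.
>
> 1. Search for a pool $S$ that passes both tests:
>    - **(T1)** $Z(U,I)\le\tau(U,I)$ for all nonempty $I\subseteq S$ and $U\subseteq V\setminus S$.
>    - **(T2)** $\sum_{u\notin S}f(u,I)\le3n$ for all $I\subseteq S$ with $|I|N\ge\sqrt n$.
> 2. Return a uniformly random member of $S$. If no pool passes, return any response.

### 3.4 Convex screening

Algorithm 1 takes exponential time. To relax it, let $\Gamma=\lceil\log_2n\rceil$. Let $\mathcal K$ consist of all $X\in[0,1]^{V\times V}$ that can be written as $X_{uv}=\langle\alpha_u,\beta_v\rangle$ with $\|\alpha_u\|^2,\|\beta_v\|^2\le\Gamma$. For a probability vector $p$ on $V$, define
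$$\Phi_Y(p)=\max_{X\in\mathcal K}\sum_{u,v}p_vX_{uv}Y_{uv}.$$

> **Algorithm 2: Convex PGPS**
>
> **Input:** the average vote $Y$ and an integer $1\le\kappa\le n$. **Output:** a response $\hat v$.
>
> 1. Find $\hat p$ minimizing $\Phi_Y$, to additive accuracy $1/2$, over probability vectors with $\max_vp_v\le1/\kappa$.
> 2. Return $\hat v\sim\hat p$.

The function $\Phi_Y$ is convex and $\mathrm{poly}(n)$-Lipschitz. A semidefinite program over the Gram matrix of the $\alpha_u,\beta_v$ gives its value and a subgradient to any desired accuracy. Projected subgradient descent therefore carries out Step 1 in polynomial time.

## 4 Theoretical Analysis

Our main result determines the minimax loss, including its logarithmic factor.

**Theorem 1.** *For all sufficiently large $n$ and $1\le N\le n^2/\ell^3$,*
$$c\,\frac{n^{2/3}}{N^{1/3}\ln n}\ \le\ R(n,N)\ \le\ C\,\frac{n^{2/3}}{N^{1/3}\ln n}.$$
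*Algorithm 1 attains the upper bound under Assumption 1. The lower bound holds even for identically distributed evaluators with votes in $\{-1,1\}$.*

The proof is in Appendices B and C. The range of $N$ runs from a single evaluator to the point where the loss is constant. The lower bound also applies to knockout tournaments and other adaptive schemes that see only some of these votes.

The exponent comes from balancing two costs. A random member of a pool of size $k$ may lose about $k$ to other members. A loss of about $n/(\sqrt{kN}\,\ell^{3/2})$ to outsiders cannot be detected. The lower bound shows that no selector escapes this trade-off.

Two comparisons place the rate in context.

- *Full ranking is easier per response.* By Hoeffding's inequality and a union bound over the $n!$ orders, exact denoising violates mean weight $O(\sqrt{n\ell/N})$ per response. This is polynomially smaller than $\rho$.
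- *Strong stochastic transitivity is easier.* Suppose $u\succ v$ implies $M_{uw}\ge M_{vw}$ for all $w$. Then the row sum of the best response exceeds that of $v$ by at least $L(v)$, so counting wins has loss $O(\sqrt{n\ell/N})$.

The next theorem does not require Assumption 1. Let $\mathrm{fas}(M)$ be the minimum weight of a feedback arc set in the digraph weighted by the positive entries of $M$, and let $\|\cdot\|$ denote the operator norm.

**Theorem 2.** *For any antisymmetric $M,Y\in[-1,1]^{V\times V}$, Algorithm 2 satisfies*
$$\sum_v\hat p_vL(v)\le\frac\kappa2+2\Gamma\|Y-M\|\sqrt{\frac n\kappa}+\frac{3\,\mathrm{fas}(M)}{\kappa}.$$
*Suppose further that $M=\mathbb E\,Y$ is acyclic, that the $Y_{uv}$ are independent over unordered pairs, and that $\mathbb E(Y_{uv}-M_{uv})^4\le\sigma^4$ for some $\sigma\in(0,2]$. Then $\kappa=\lceil(\sigma n\Gamma)^{2/3}\rceil$ gives*
$$\mathbb E\,L(\hat v)\le C\big(1+(\sigma n\ell)^{2/3}\big).$$
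*Under Assumption 1 with $N\le n^2/\ell^3$, taking $\sigma=\sqrt{2/N}$ gives loss $O(\rho\,\ell^{5/3})$.*

The proof is in Appendix D. Here the evaluators may be arbitrarily correlated on each pair, and some may be worse than chance. Only their average must be acyclic in expectation. The choice $\sigma=2$ is always valid and still gives loss $o(n)$.

## 5 Response Selection for Test-time Scaling

Now let the responses $x_1,\dots,x_n$ be drawn independently from a base policy $\pi$. Given the responses, the votes are independent with antisymmetric means $\mu^i(x_u,x_v)$. For some hidden quality function $q$, we assume $\mu^i(x,y)\ge0$ whenever $q(x)\ge q(y)$. With $\mu=\frac1N\sum_i\mu^i$, define the *regret*
$$r(x)=\mathbb E_{y\sim\pi}\,\mu(y,x)_+ .$$
Regret controls performance against responses that were never generated. Any policy with density at most $K$ relative to $\pi$ beats $x$ by an expected margin of at most $Kr(x)$.

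**Theorem 3.** *In this model, for large $n$ and $1\le N\le n^2/\ell^6$, the minimax expected regret over selectors that see only the votes is*
$$\Theta\!\left(\frac1{(nN)^{1/3}\ln n}\right).$$

The proof is in Appendix E. Within this range, and up to the logarithm, doubling the panel is worth as much as doubling the number of responses. Halving the worst-case regret takes an eightfold increase in their product.

## 6 Weak Evaluators versus a Strong Evaluator

Consider the generator $\mathcal G(G,\delta_1,\delta_2)$ of Hu et al., with independent pairs and $\delta_2=1$. Each arc of a hidden DAG $G$ is reversed with probability $\delta_1=\frac12-\epsilon$. Every other pair is oriented by a fair coin. As in their theorem, $G$ need not be transitively closed. Here $L(v)$ equals $2\epsilon$ times the in-degree of $v$ in $G$.

**Theorem 4.** *Fix $\epsilon\in(0,\frac12]$, and take the worst case over all DAGs on $n$ vertices.*

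1. *With one evaluator, the minimax expected in-degree of the selected vertex is $\Theta_\epsilon(n^{2/3}/\ln n)$. This includes the error-free case $\delta_1=0$.*
2. *With two independent evaluators and known $\epsilon$, an $O(n^2)$-time selector has expected in-degree $O(\epsilon^{-2}\sqrt{n\ln n})$.*

The proof is in Appendix F. Thus two evaluators that are right on 51% of the true arcs eventually outperform one that is right on all of them. The reason is that agreement between two votes distinguishes true arcs from coin flips on average. This depends on all arcs having the same accuracy. By Theorem 1, the exponent stays at $2/3$ for every fixed $N$ once accuracy varies between pairs.

## 7 Case Study

PGED gives arc $u\to v$ the weight $w(u,v)=\sum_i(Y^i_{uv})_+$, denoises, and returns a vertex with the most descendants. Exact denoising deletes a minimum-weight feedback arc set. Greedy denoising uses the rule of Eades, Lin, and Smyth (1993). It peels off sinks and sources, and otherwise places next the vertex with the largest net out-weight.

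**Proposition 5.** *For each $N\ge1$ and each denoising rule, there is an instance satisfying Assumption 1 on which, with probability $1-o(1)$, PGED has loss $\Omega(n/\sqrt N)$ under exact denoising, or $\Omega(n)$ under greedy denoising.*

*Proof.* **Case 1: exact denoising.** Take vertices $v^*,v'$ and sets $A,B$ of size $m=\lfloor n/2\rfloor-1$, ordered $v^*\succ A\succ v'\succ B$. Each evaluator votes as follows.

- It votes $1$ for $v^*$ over each member of $A$, and $1$ for $v'$ over each member of $B$.
- It votes $\gamma=1/(4\sqrt N)$ for each member of $A$ over $v'$.
- It casts a fair $\pm1$ vote between $v^*$ and each member of $B$.
- It ties all other pairs, including those involving a leftover vertex.

For $u\in B$ let $Z_u=\sum_iY^i_{uv^*}$, and let $w_0=\sum_{u\in B}\min\{w(u,v^*),w(v^*,u)\}$. Once the order of $v^*$ and $v'$ is fixed, the other vertices can be placed independently. The least deleted weight is $w_0+\sum_{u\in B}(Z_u)_+$ if $v^*$ comes first, and $w_0+m\sqrt N/4$ if $v'$ comes first.

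Since $\mathbb EZ_u^2=N$ and $\mathbb EZ_u^4\le3N^2$, Hölder's inequality gives $\mathbb E(Z_u)_+\ge\frac12\sqrt{N/3}>0.28\sqrt N$. By Chebyshev's inequality, the second order is cheaper with probability $1-O(1/n)$. Every optimum then keeps the arcs from $v'$ to $B$, the arcs $u\to v^*$ with $Z_u>0$, and the arcs from $v^*$ to $A$. Hence $v'$ is selected, and $L(v')=\gamma m$.

**Case 2: greedy denoising.** Use $\mathcal G(G,\frac14,1)$, where $G$ consists of all arcs from $A_1$ to $A_2$ and from $A_2$ to $A_3$. Take $|A_1|=|A_2|=m=\lfloor n/7\rfloor$ and $|A_3|=n-2m\ge5m$. By Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$.

- Every vertex has an arc to $A_3$ and an arc from $A_3$.
- Every vertex's sums of $Y$ against $A_1$ and against $A_3$ are within $o(n)$ of their means.
- For all $u\in A_2$ and $v\notin A_2$, there is a path $u\to u'\to v$ with $u'\in A_2$.

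Suppose only vertices of $A_2$ have been removed, and some remain. There is then no source or sink. After division by $N$, vertices outside $A_2$ have net out-weight at most $m+o(n)$. The remaining vertices of $A_2$ average at least $2m-o(n)$, since their mutual votes cancel. So all of $A_2$ is placed first. Its first vertex reaches all of $A_1\cup A_3$, and thus has more descendants than any vertex of that set. The output lies in $A_2$ and has loss $m/2$. ∎

## 8 Conclusion

We determined how well a response can be selected from independent pairwise votes whose means are consistent with a ranking. Acyclicity suffices for the loss per opponent to vanish, even with one evaluator, and the optimal rate follows a cube-root law. The rate is attained by certifying a pool of responses, while removing cycles and taking the top vertex can give no improvement with $n$. It remains open whether the exact logarithmic factor is attainable in polynomial time, and how few adaptively chosen votes suffice to match the full round robin.

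## Appendix A: Limitation

Our results are worst-case rates, and we report no experiments. They do not contradict the measured gains of PGED on ten responses. The constants for Algorithm 1 are far too large for practical use, so its role is to identify the optimal rate. The upper bounds on expected loss assume independence across pairs, which can fail when an evaluator misreads one response in all its comparisons. The deterministic inequality in Theorem 2 still applies in that case.

## Appendix B: Proof of Theorem 1, Upper Bound

For disjoint $U,I$, define the deterministic quantities
$$z(U,I)=\sum_{u\in U,\,v\in I,\,i}M^i_{uv},\qquad z^+(U,I)=\sum_{u\in U,\,v\in I,\,i}(M^i_{uv})_+,\qquad \theta(u,I)=\frac{z(u,I)}{\sqrt{|I|N\ell}} .$$
Let $\bar f(u,I)=\mathbb Ef(u,I)$ and $g(\theta)=T_d(2e^\theta-1)^2$. Lemma 1, at the end of this appendix, relates $\bar f$ to $g$.

**Step 1: two events.** Consider the following.

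- $(\mathcal E_1)$ For all disjoint nonempty $U,I$, we have $|Z(U,I)-z(U,I)|\le\tau(U,I)$.
- $(\mathcal E_2)$ For all pools $S$ and nonempty $I\subseteq S$, we have $\big|\sum_{u\notin S}(f(u,I)-\bar f(u,I))\big|\le n$.

By Hoeffding's inequality, a fixed pair $(U,I)$ violates $\mathcal E_1$ with probability at most
$$2\exp\!\big(-2\ell(|U|+|I|)^2/|U|\big)\le2n^{-2(|U|+|I|)}.$$
There are at most $n^{|U|+|I|}$ pairs of given sizes, so $\mathbb P(\mathcal E_1^c)\le2/(n-1)^2$.

For fixed $S$ and $I$, the variables $f(u,I)$ with $u\notin S$ are independent and bounded by $n^{1/7}$. Since $k\le n^{2/3}$,
$$\mathbb P(\mathcal E_2^c)\le(2n)^k\cdot2\exp(-n^{5/7}/2)\le n^{-2}.$$
As $L<n$, failure of either event adds $O(1/n)$ to the expected loss. From now on, assume both hold.

**Step 2: some pool passes.** Let $S^*$ consist of the $k$ best responses. Then $M^i_{uv}\le0$ for $u\notin S^*$ and $v\in S^*$. Hence (T1) follows from $\mathcal E_1$. For the sets $I$ in (T2), Lemma 1 gives $\bar f(u,I)\le2$, so (T2) follows from $\mathcal E_2$.

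**Step 3: dyadic blocks.** Let $S$ be any pool that passes. List it from worst to best as $v_1\prec\dots\prec v_k$. A *block of level $h$* is a set $\{v_{j2^h+1},\dots,v_{(j+1)2^h}\}$ with $j\ge 0$ and $(j+1)2^h\le k$.

The members of $S$ below an outsider $u$ form an initial segment. The binary expansion of its length splits it into blocks, at most one per level. We say that $u$ *uses* these blocks. If $u$ uses $I$, then $z^+(u,I)=z(u,I)$. Writing $U_I$ for the set of outsiders that use $I$, we get
$$z^+(V\setminus S,S)=\sum_h\ \sum_{I\text{ of level }h}z(U_I,I). \tag{2}$$
Within one level, the sets $U_I$ are disjoint.

**Step 4: few outsiders beat a block heavily.** By (T1) and $\mathcal E_1$, for all $I\subseteq S$ and $U\subseteq V\setminus S$,
$$z(U,I)\le4\sqrt{|I|N\ell}\,(|U|+|I|). \tag{3}$$
Fix a block $J$ and a set $U\subseteq V\setminus S$. The members of $J$ below $u\in U$ form an initial segment of $J$. This segment again splits into blocks, at most one per level. Grouping the members of $U$ by block and applying (3) gives
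$$z^+(U,J)\le\sum_{h:\,2^h\le|J|}4\sqrt{2^hN\ell}\,(|U|+|J|)\le14\sqrt{|J|N\ell}\,(|U|+|J|). \tag{4}$$
Define the exceptional set
$$H_J=\{u\notin S:\ z^+(u,J)>28\sqrt{|J|N\ell}\}.$$
Taking $U=H_J$ in (4) yields
$$|H_J|\le|J|,\qquad z^+(H_J,J)\le28\,|J|\sqrt{|J|N\ell}. \tag{5}$$

**Step 5: the other outsiders have a small third moment.** Let $I$ be a block with $|I|N\ge\sqrt n$. By (T2) and $\mathcal E_2$, we have $\sum_{u\notin S}\bar f(u,I)\le4n$. The members of $H_I$ contribute at least $-kn^{1/7}\ge-n$ to this sum. Every other outsider satisfies $\bar f(u,I)\ge g(\theta(u,I))-1$, by Lemma 1(b). Thus $\sum_{u\notin S\cup H_I}g(\theta(u,I))\le6n$, and Lemma 1(a) gives
$$\sum_{u\notin S\cup H_I}\theta(u,I)_+^3\le\frac{4320\,n}{d^6}. \tag{6}$$

**Step 6: summing the levels.** We split (2) into three parts.

*Levels with $2^hN<\sqrt n$.* By (3), level $h$ contributes at most $4n\sqrt{2^hN\ell}$. These levels total $O(n^{5/4}\sqrt\ell)$.

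*Pairs $(u,I)$ at the other levels with $u\in H_I$.* By (5), level $h$ contributes at most $28k\sqrt{2^hN\ell}$. The total is $O(k\sqrt{kN\ell})$.

*All remaining pairs.* Level $h$ has at most $n$ pairs $(u,I)$ in which $u$ uses $I$, and at most $k/2^h$ blocks. By Hölder's inequality and (6), it contributes at most
$$\sqrt{2^hN\ell}\;n^{2/3}\left(\frac k{2^h}\cdot\frac{4320\,n}{d^6}\right)^{1/3}\le\frac{17\,n\sqrt{kN\ell}}{d^2}\left(\frac{2^h}k\right)^{1/6}.$$
The sum over $2^h\le k$ is geometric, so the total is $O(n\sqrt{kN}\,\ell^{-3/2})$.

By (1), we have $k\ell^2\le n$ and $n\sqrt{kN}\,\ell^{-3/2}\ge n^{4/3}/\ell^2$. The third bound therefore dominates the first two.

Finally, all evaluators' means on a pair have the same weak sign, and each pair inside $S$ adds at most $1$ to $\sum_{v\in S}L(v)$. Hence
$$\frac1k\sum_{v\in S}L(v)\le\frac{k-1}2+\frac{z^+(V\setminus S,S)}{kN}\le\frac k2+\frac{Cn}{\sqrt{kN}\,\ell^{3/2}}=O(\rho).\qquad∎$$

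**Lemma 1.**

*(a) We have $g(\theta)\le1$ for $\theta\le0$, and $g(\theta)\ge d^6\theta_+^3/720$ for all $\theta$.*

*(b) If $|I|N\ge\sqrt n$ and $z^+(u,I)\le28\sqrt{|I|N\ell}$, then $|\bar f(u,I)-g(\theta(u,I))|\le1$.*

*Proof.* (a) For $\theta\le0$ we have $|2e^\theta-1|\le1$, so $0\le g(\theta)\le1$. For $\theta\ge0$ we have $2e^\theta-1\ge e^{\theta/2}\ge\cosh\sqrt\theta$. The polynomial $T_d$ increases on $[1,\infty)$ and satisfies $T_d(\cosh y)=\cosh(dy)\ge1$. Thus $g(\theta)\ge\cosh(d\sqrt\theta)\ge d^6\theta^3/720$.

(b) Let $m=|I|N$ and $\lambda=(m\ell)^{-1/2}\le n^{-1/4}$. Denote the votes involved by $y_1,\dots,y_m$ and their means by $\mu_j$. Then $\theta=\theta(u,I)=\lambda\sum_j\mu_j\le28$, and
$$\lambda\sum_j\mu_j^2\le\lambda\sum_j|\mu_j|=2\lambda\sum_j(\mu_j)_+-\theta\le56-\theta\le e^{56-\theta}. \tag{7}$$
Write $F=\sum_sc_s\Pi_s$, where $\Pi_s=\prod_j(1+s\lambda y_j)$. All roots of $T_d(2x-1)^2$ are positive, so its coefficients alternate in sign. Hence $\sum_s|c_s|=T_d(-3)^2\le36^d$.

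We first bound the bias. The term $s=0$ is exact. For $1\le s\le2d$, we have $s\lambda\le\frac12$ and $\mathbb E\,\Pi_s=\prod_j(1+s\lambda\mu_j)$. Using $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$, and then (7),
$$0\le e^{s\theta}-\mathbb E\,\Pi_s\le e^{s\theta}s^2\lambda^2\sum_j\mu_j^2\le s^2\lambda\,e^{(s-1)\theta+56}\le4d^2\lambda\,e^{56d+28}.$$
Since $g(\theta)=\sum_sc_se^{s\theta}$, it follows that
$$|\mathbb EF-g(\theta)|\le Cd^2e^{60d}\lambda\le C\ell^2n^{0.06-0.25}\le\tfrac12 .$$

It remains to bound the effect of clipping. For $s\le2d$,
$$\mathbb E\,\Pi_s^2\le\prod_j(1+2s\lambda\mu_j+s^2\lambda^2)\le e^{2s\theta+s^2/\ell}\le e^{113d}.$$
By Minkowski's inequality, $\mathbb EF^2\le36^{2d}e^{113d}\le n^{0.121}$. Hence $\mathbb E|F-f|\le n^{-1/7}\,\mathbb EF^2\le\frac12$. ∎

## Appendix C: Proof of Theorem 1, Lower Bound

We build four groups that would form a cycle if two weak links were both present. Exactly one link is present, and the votes do not reveal which. Set
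$$D=\lceil\ell\rceil,\qquad m_0=20kN,\qquad a=\sqrt{\frac D{64m_0}} .$$
By (1), $a\le1$. Take $\nu_0,\nu_1,\theta_*$ from Lemma 2 below. Again by (1),
$$n\theta_*\ge\frac{na}{4D^2}\ge c\rho. \tag{8}$$

**The instance.** Partition $V$ into $S_1,S_2,B_1,B_2$, with $|S_1|=|S_2|=k$ and $|B_1|,|B_2|\ge n/3$. Each $u\in B_1\cup B_2$ carries a hidden mark $\theta_u$. Given the marks, all votes are independent $\pm1$ variables with the following means, for $j=1,2$.

- $M_{vu}=1$ for $v\in S_j$ and $u\in B_{3-j}$.
- $M_{uv}=\theta_u$ for $u\in B_j$ and $v\in S_j$.
- All remaining pairs have mean zero.

Under hypothesis $\mathcal H_j$, the marks are independent, with law $\nu_0$ on $B_j$ and law $\nu_1$ on $B_{3-j}$. Every realization of $\mathcal H_1$ satisfies Assumption 1, with the order
$$S_1\ \succ\ \{u\in B_2:\theta_u>0\}\ \succ\ S_2\ \succ\ \{u\in B_2:\theta_u\le0\}\ \succ\ B_1. \tag{9}$$
The case of $\mathcal H_2$ is symmetric.

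**Only $S_j$ is good under $\mathcal H_j$.** Every vertex of $B_1\cup B_2$ has loss at least $k\ge\rho$. With probability $1-o(1)$, at least half of $B_{3-j}$ has mark $\theta_*$. Every vertex of $S_{3-j}$ then has loss at least $n\theta_*/6$, which is $\Omega(\rho)$ by (8).

**The hypotheses are indistinguishable.** Let $Q_j$ be the law of all votes under $\mathcal H_j$. For each $t\in\{1,2\}$ and $u\in B_t$, group together the $kN$ votes between $u$ and $S_t$. These groups are independent of one another and of the remaining votes. The remaining votes have the same law under both hypotheses. Lemma 2 gives
$$\mathrm{TV}(Q_1,Q_2)\le n\,4^{-D}=o(1).$$
Since $S_1$ and $S_2$ are disjoint, every selector satisfies
$$Q_1(\hat v\in S_1)+Q_2(\hat v\in S_2)\le1+o(1). \tag{10}$$
For some $j$, it therefore misses $S_j$ under $\mathcal H_j$ with probability at least $\frac12-o(1)$. Its expected loss, averaged over the marks, is $\Omega(\rho)$. Some realization of the marks attains at least this average. ∎

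**Lemma 2.** *There are probability measures $\nu_0$ on $[-a,0]$ and $\nu_1$ on $[-a,0]\cup\{\theta_*\}$, with $a/(4D^2)\le\theta_*\le a$ and $\nu_1(\{\theta_*\})\ge\frac34$, that have the following property. For $m\le m_0$, let $P_j$ be the law of $m$ conditionally independent signs with common mean $\theta\sim\nu_j$. Then $\mathrm{TV}(P_0,P_1)\le4^{-D}$.*

*Proof.* Let $t_j=\cos(j\pi/D)$ for $0\le j\le D$, and let $t_*=\cosh(1/D)$. For every polynomial $\phi$ of degree at most $D$, Lagrange interpolation gives
$$\phi(t_*)=\sum_j\omega_j\phi(t_j),\qquad\omega_j=\prod_{l\ne j}\frac{t_*-t_l}{t_j-t_l}.$$
The sign of $\omega_j$ is $(-1)^j=T_D(t_j)$. Taking $\phi=1$ and $\phi=T_D$ shows that $\sum_j\omega_j=1$ and $\sum_j|\omega_j|=\cosh1$. Hence the measures
$$\sum_{j\text{ even}}\omega_j\delta_{t_j}\qquad\text{and}\qquad\delta_{t_*}+\sum_{j\text{ odd}}|\omega_j|\delta_{t_j}$$
have equal moments through degree $D$. Each has mass $(1+\cosh1)/2<\frac43$. Normalize them and apply the map $t\mapsto a(t-1)/2$ to obtain $\nu_0$ and $\nu_1$. The image $\theta_*$ of $t_*$ satisfies the stated bounds, because $1/(2D^2)\le\cosh(1/D)-1\le2$.

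Relative to the uniform law on $\{-1,1\}^m$, the density of $P_j$ is $\int\prod_l(1+\theta y_l)\,d\nu_j(\theta)$. Its Fourier coefficients of degree $s$ all equal the $s$-th moment of $\nu_j$. For $s>D$,
$$\binom ms a^{2s}\le\left(\frac{ema^2}s\right)^s\le\left(\frac e{64}\right)^s\le16^{-s}.$$
By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{s>D}16^{-s}\le16^{-D}$. Total variation is at most the $L^2$ distance. ∎

## Appendix D: Proof of Theorem 2

Let $\succ$ be an order whose backward arcs have total weight $\mathrm{fas}(M)$, and let $X^*_{uv}=\mathbf 1\{u\succ v\}$.

**The matrix $X^*$ lies in $\mathcal K$.** Label the responses with distinct $\Gamma$-bit strings, giving larger strings to better responses. Index coordinates by binary strings $b$ of length less than $\Gamma$. Set $\alpha_u(b)=1$ if the label of $u$ starts with $b1$, and $\beta_v(b)=1$ if the label of $v$ starts with $b0$. Set all other coordinates to zero. Then $\langle\alpha_u,\beta_v\rangle=X^*_{uv}$, and both squared norms are at most $\Gamma$.

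**The noiseless objective measures the loss.** Let $p$ be feasible for Algorithm 2. Every $X\in\mathcal K$ has entries in $[0,1]$, so $\Phi_M(p)\le\sum_vp_vL(v)$. In the other direction,
$$\sum_uX^*_{uv}M_{uv}=L(v)-\sum_{u\prec v}(M_{uv})_+-\sum_{u\succ v}(M_{vu})_+ .$$
Each of the last two sums totals $\mathrm{fas}(M)$ over $v$. Since $p_v\le1/\kappa$,
$$\sum_vp_vL(v)-\frac{2\,\mathrm{fas}(M)}\kappa\le\Phi_M(p)\le\sum_vp_vL(v). \tag{11}$$

**The noise is uniformly small.** Let $W=Y-M$. For $X\in\mathcal K$, the Cauchy–Schwarz inequality and $\sum_vp_v^2\le1/\kappa$ give
$$\Big|\sum_{u,v}W_{uv}\langle\alpha_u,p_v\beta_v\rangle\Big|\le\|W\|\Big(\sum_u\|\alpha_u\|^2\Big)^{1/2}\Big(\sum_vp_v^2\|\beta_v\|^2\Big)^{1/2}\le\Gamma\|W\|\sqrt{\frac n\kappa}.$$
The same quantity bounds $|\Phi_Y(p)-\Phi_M(p)|$.

Let $p^*$ be uniform on the top $\kappa$ responses. Then $\sum_vp^*_vL(v)\le(\kappa-1)/2+\mathrm{fas}(M)/\kappa$. Combining this with $\Phi_Y(\hat p)\le\Phi_Y(p^*)+\frac12$ and (11) proves the first claim.

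**Random votes.** We use the theorem of Latała (2005). A random matrix $(\xi_{uv})$ with independent centered entries satisfies
$$\mathbb E\|\xi\|\le C\left[\max_u\Big(\sum_v\mathbb E\xi_{uv}^2\Big)^{1/2}+\max_v\Big(\sum_u\mathbb E\xi_{uv}^2\Big)^{1/2}+\Big(\sum_{u,v}\mathbb E\xi_{uv}^4\Big)^{1/4}\right].$$
Applying it to the two triangular halves of $W$ gives $\mathbb E\|W\|\le C\sigma\sqrt n$. Substituting the stated $\kappa$ proves the second claim.

Under Assumption 1, each centered vote has variance at most $1$ and fourth moment at most $4$. Thus $\mathbb EW_{uv}^4\le(3N(N-1)+4N)/N^4\le4/N^2$, which gives the last claim. ∎

## Appendix E: Proof of Theorem 3

**Upper bound.** Given the responses, Assumption 1 holds, so Algorithm 1 has $\mathbb EL(\hat v)=O(\rho)$. Given $x_v$, the loss $L(v)$ is a sum of $n-1$ independent $[0,1]$-valued variables with mean $r(x_v)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
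$$\mathbb E\exp\!\Big(\tfrac{n-1}2\,r(x_v)-L(v)\Big)\le1 .$$
Summing over $v$ and applying Jensen's inequality gives $\mathbb E\max_v\big[\frac{n-1}2r(x_v)-L(v)\big]\le\ell$. Hence $\mathbb E\,r(x_{\hat v})=O((\rho+\ell)/n)$. The condition $N\le n^2/\ell^6$ means $\rho\ge\ell$, so this is $O(\rho/n)$.

**Lower bound.** Use the construction of Appendix C with random class membership. A response belongs to each of $S_1,S_2$ with probability $k/n$, and to each of $B_1,B_2$ with probability $\frac12-\frac kn$. Marks and means are as before. The order (9), or its mirror image, defines the quality function.

Under $\mathcal H_j$, responses in $B_1\cup B_2$ have regret at least $k/n$. Responses in $S_{3-j}$ have regret at least $\theta_*/4$. Both bounds are $\Omega(\rho/n)$.

Reveal the class labels to the selector. They have the same law under both hypotheses. By Markov's inequality, $|S_1|,|S_2|\le20k$ with probability at least $0.9$, and Lemma 2 applies on this event. The total variation distance between the hypotheses is therefore at most $0.1+o(1)$. For some $j$, the selector misses $S_j$ under $\mathcal H_j$ with probability at least $0.45-o(1)$. ∎

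## Appendix F: Proof of Theorem 4

**One evaluator.** Any topological order of $G$ verifies Assumption 1, and $L(v)=2\epsilon\deg^-_G(v)$. The upper bound thus follows from Theorem 1.

For the lower bound, first take $\delta_1=0$, and use Appendix C with $N=1$. Given the marks, build a random graph $G$ as follows. Every pair with mean $1$ is an arc. Each pair $(u,v)\in B_t\times S_t$ is independently an arc with probability $|\theta_u|$. It is directed from $u$ to $v$ if $\theta_u>0$, and from $v$ to $u$ otherwise. By (9) and its mirror image, $G$ is acyclic.

The votes of an error-free evaluator then have law $Q_j$ under $\mathcal H_j$, so (10) holds. Vertices of $B_1\cup B_2$ have in-degree at least $k$. Each vertex of $S_{3-j}$ has binomial in-degree with mean at least $n\theta_*/4=\Omega(n^{2/3}/\ell)$. By a Chernoff bound, all of these in-degrees exceed half their mean with probability $1-o(1)$. The lower bound follows as in Appendix C.

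For $\delta_1>0$, a selector can simulate the noisier evaluator by reversing each vote independently with probability $\delta_1$. The same lower bound therefore applies.

**Two evaluators.** Define
$$\hat e_{uv}=\frac{Y^1_{uv}Y^2_{uv}+\epsilon\,(Y^1_{uv}+Y^2_{uv})}{8\epsilon^2}.$$
Each vote has mean $2\epsilon$ if $u\to v$ is an arc, mean $-2\epsilon$ if $v\to u$ is an arc, and mean $0$ otherwise. By independence, $\mathbb E\,\hat e_{uv}=\mathbf 1\{u\to v\in G\}$. Also $|\hat e_{uv}|\le1/(4\epsilon^2)$. Hoeffding's inequality and a union bound over $v$ give
$$\mathbb E\max_v\Big|\sum_{u\ne v}\hat e_{uv}-\deg^-_G(v)\Big|=O\big(\epsilon^{-2}\sqrt{n\ell}\big).$$
Return the vertex that minimizes $\sum_{u\ne v}\hat e_{uv}$. Since $G$ has a source, the in-degree of this vertex is at most twice the maximum error. ∎
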